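# The Least Limit Superior of Derivatives of Smooth Approximations of Lipschitz Mappings from Infinite Dimensional Separable Asplund Spaces into ℝᵐ

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be an infinite dimensional Banach space with separable dual and let $f:X\to\mathbb R^m$ be locally Lipschitz. We construct one sequence of $C^1$ mappings, converging uniformly to $f$, whose adjoint derivatives have the least possible limit superior at every point and for every nonzero multiplier. This holds both for norm limits and for sequential weak-star limits, and the least limits are computed from the weak slopes of the scalarizations of $f$. As an application we prove a converse, with the exact constant, to the open mapping theorem obtained by smooth approximation. The mapping $f$ is a uniform limit of $C^1$ mappings with uniformly surjective derivatives near a point if and only if the equation $f(x)=y$ can be solved there continuously and at a linear rate.

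**Mathematics Subject Classification (2020):** 49J52, 49J53, 46T20, 58E05

**Key words:** subdifferentials, coderivatives, uniform convergence, derivative containers, weak slope, open mapping theorem

## 1. Introduction

Warga's method of derivative containers [17] studies a nonsmooth mapping through the derivatives of $C^1$ mappings which converge uniformly to it. The outcome depends on the sequence chosen: the fewer limits the derivatives have, the stronger are the resulting multiplier rules and open mapping theorems. For scalar functions in finite dimension, Kruger–Mordukhovich and Ioffe found limits which no sequence can avoid (see [11]). In 1999, Jourani carried their result over to Banach spaces.

THEOREM 1.1 [13]. *Let $\varphi,\varphi_n$ be lower semicontinuous real functions on a Banach space, with $\varphi_n\to\varphi$ uniformly around $x$. Then*
$$\partial_G\varphi(x)\subset\limsup_{n\to\infty,\ u\to x}\partial_G\varphi_n(u).$$

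Here $\partial_G$ is Ioffe's G-subdifferential, and the right hand side consists of weak-star limits of nets. In finite dimension, Vichery [16] proved the same inclusion for his homological subdifferential, which he noted seemed to be the largest one known to satisfy it. In the opposite direction, Czarnecki and Rifford showed that the Clarke subdifferential $\partial_C$ can always be attained.

THEOREM 1.2 [6]. *Every locally Lipschitz function $\varphi$ on $\mathbb R^n$ is a uniform limit of smooth functions whose gradient graphs converge to the graph of $\partial_C\varphi$.*

These results leave a gap, and do not say whether a best sequence exists. For mappings, which are the object of Warga's theory, there is a further difficulty: one sequence has to serve all the scalarizations $\langle y^*,f\rangle$ at once.

We settle the question for locally Lipschitz mappings $f$ from an infinite dimensional Banach space with separable dual into $\mathbb R^m$. There are two main results.

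First, a best sequence exists (Theorems 3.1 and 3.2). For $y^*\ne0$, a functional $p$ is a norm limit of its adjoint derivatives at $(x,y^*)$ exactly when $\langle y^*,f\rangle-p$ or its negative has zero weak slope at $x$. Every other sequence has these limits too. The same sequence is also the best one for sequential weak-star limits. In particular we identify the largest subdifferential of locally Lipschitz functions on these spaces which satisfies the sequential form of Theorem 1.1.

Second, we determine the exact scope of the open mapping theorem obtained by smoothing (Theorem 5.2). The best surjection constant which smooth approximations can have near $x$ equals the best linear rate at which $f(\cdot)=y$ can be solved *continuously* near $x$. Openness at a linear rate alone is not enough. Approximations with surjective derivatives were constructed in [1–3] for arbitrary continuous mappings on various infinite dimensional spaces, but without a lower bound independent of the accuracy. Theorem 5.2 says when such a bound can be had.

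A separable space must have a separable dual if $C^1$ approximation is to be always possible [8]. Our approximating mappings need not be equi-Lipschitz, and we make no claim about compact derivative containers or limits of unbounded nets.

Some ideas in the proof come from other fields. Auxiliary variables are used as in the generating functions of symplectic geometry. The extra circle is suggested by the fact that a circle factor kills Whitehead torsion. Lemma 4.4 is a smooth and metric relative of the unknotting of Z-sets in infinite dimensional topology. No result from these theories is needed.

## 2. Notations and Preliminaries

In all that follows, $X$ is an infinite dimensional real Banach space with separable dual, and $Y$ is $\mathbb R^m$ with an arbitrary norm. We identify $Y^*$ with $\mathbb R^m$, and write $|\cdot|$ for the Euclidean norm and $S$ for its unit sphere. The closed unit ball of the space at hand is $B$, and $B(x,r)=x+rB$. If $U$ is a ball, $\lambda U$ is the concentric ball with radius multiplied by $\lambda$.

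We write $\text{s-}\limsup$ for the set of norm limits of sequences, and $\text{seq-}\limsup$ for the set of weak-star limits of sequences. Subsequences of the index $n$ are allowed, and $u\to x$ does not exclude $u=x$.

Let $\varphi$ be a continuous function on a metric space $M$. Its *weak slope* $|d\varphi|(x)$ (see [7], and also [12, 14]) is the supremum of the numbers $c\ge0$ for which there are $r>0$ and a continuous $\eta:B(x,r)\times[0,r]\to M$ with
$$d(\eta(u,t),u)\le t,\qquad \varphi(\eta(u,t))\le\varphi(u)-ct .$$
If $N$ is an equivalent norm on $X$, we denote its dual norm by $N^*$ and the corresponding weak slope by $|d\varphi|_N$. Put
$$\sigma_N\varphi(x)=\min\{|d\varphi|_N(x),\ |d(-\varphi)|_N(x)\}.$$
The subscript is omitted for the original norm. Define
$$\partial_\sigma\varphi(x)=\{p\in X^*:\sigma(\varphi-p)(x)=0\},\qquad \partial^*_\sigma\varphi(x)=\text{seq-}\limsup_{u\to x}\partial_\sigma\varphi(u).$$
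These sets do not depend on the norm. A different, convex valued, subdifferential related to the weak slope was introduced in [4].

We collect the known facts that we use.

THEOREM 2.1.

*(i) [7] The weak slope is lower semicontinuous, and equals $\|\nabla\varphi\|$ if $\varphi$ is $C^1$. Adding a function which is $k$-Lipschitz near $x$ changes $|d\varphi|(x)$ by at most $k$.*

*(ii) [5] Let $M$ be complete, let $A\subset M$ be closed, and suppose $|d\varphi|(u)>c>0$ whenever $d(u,A)\le\delta$. Then there is a continuous $\eta:M\times[0,\delta]\to M$ with $d(\eta(u,t),u)\le t$ for all $u$, and $\varphi(\eta(u,t))\le\varphi(u)-ct$ for $u\in A$.*

*(iii) [8, 10] The space $X$ and its quotients have $C^1$ partitions of unity. For every Lipschitz $f:X\to Y$ there is $K$ such that $f$ is a uniform limit of $K$-Lipschitz $C^1$ mappings.*

*(iv) [8] Every equivalent norm $N$ is a uniform limit of $C^1$ functions $k$ with $N^*(\nabla k)\le1$.*

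In (iv) one can take $k(v)=\max\{\langle q,v\rangle-\varepsilon\|q\|_0^2:N^*(q)\le1\}$, where $\|\cdot\|_0$ is a locally uniformly rotund dual norm.

LEMMA 2.2. *Let $\varphi$ be continuous on $X$ and let $r,c>0$. Suppose that for every $\varepsilon>0$ there is a continuous $\eta:B(x,r)\times[0,r]\to X$ with $N(\eta(u,t)-u)\le t$ and $\varphi(\eta(u,t))\le\varphi(u)-ct+\varepsilon$. Then $|d\varphi|_N(x)\ge c$.*

*Proof.* Let $\eta_n$ correspond to $\varepsilon=4^{-n}$. For $u$ near $x$ and $n$ large, set $\eta(u,0)=u$ and
$$\eta(u,t)=\eta_{n+1}\big(\eta_n(u,2t-2^{-n}),\,2^{-n}-t\big),\qquad 2^{-n-1}\le t\le2^{-n}.\tag{2.1}$$
The formulas agree at the endpoints and $N(\eta(u,t)-u)\le t$, so $\eta$ is continuous. Moreover $\varphi(\eta(u,t))\le\varphi(u)-ct+8t^2$. □

Finally, let $D:X\to X$ and $\vartheta:X\to\mathbb R$ be continuous, with $\inf\vartheta>0$ and $N(Du-u)\le\vartheta(u)$. The *polygon* of $(D,\vartheta)$ issued from $u$ runs through $u,Du,D^2u,\dots$, spending the time $\vartheta(v)$ on the edge $[v,Dv]$. It is continuous in $(u,t)$, and 1-Lipschitz in $t$ for the norm $N$.

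## 3. The Least Limit Superior

We first state the lower bound. Note that $\partial_\sigma\varphi=\partial_\sigma^*\varphi=\{\nabla\varphi\}$ when $\varphi$ is $C^1$.

THEOREM 3.1. *Let $\varphi,\varphi_n$ be locally Lipschitz functions on $X$, with $\varphi_n\to\varphi$ uniformly around $x$. Then each $p\in\partial_\sigma\varphi(x)$ is the norm limit of a sequence $p_n\in\partial_\sigma\varphi_n(u_n)$, defined for all large $n$, with $u_n\to x$. Moreover*
$$\partial^*_\sigma\varphi(x)\subset\text{seq-}\limsup_{n\to\infty,\ u\to x}\partial_\sigma\varphi_n(u).$$

The main theorem says that a single sequence attains this bound for all scalarizations.

THEOREM 3.2. *Let $f:X\to Y$ be locally Lipschitz. There are $C^1$ mappings $f_n:X\to Y$, converging to $f$ uniformly on $X$, such that for all $x\in X$ and all $y^*\neq0$*
$$\text{s-}\limsup_{n\to\infty,\ u\to x,\ v^*\to y^*}\{f_n'(u)^*v^*\}=\partial_\sigma\langle y^*,f\rangle(x),$$
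$$\text{seq-}\limsup_{n\to\infty,\ u\to x,\ v^*\to y^*}\{f_n'(u)^*v^*\}=\partial^*_\sigma\langle y^*,f\rangle(x).$$
*For any other sequence of $C^1$ mappings converging uniformly to $f$ around $x$, the left hand sides contain the right hand sides.*

COROLLARY 3.3. *Consider the operators $\partial$ on locally Lipschitz functions on $X$ which give the gradient for $C^1$ functions and satisfy $\partial\varphi(x)\subset\text{seq-}\limsup\partial\varphi_n(u)$ whenever $\varphi_n\to\varphi$ uniformly around $x$. The largest of them is $\partial_\sigma^*$.* □

For locally Lipschitz $\varphi$ we have
$$\partial_G\varphi(x)\cup-\partial_G(-\varphi)(x)\subset\partial^*_\sigma\varphi(x)\subset\partial_C\varphi(x).$$
Indeed, Fréchet subgradients belong to $\partial_\sigma\varphi$, and $\partial_G\varphi$ is their sequential limit superior [15]. If $p\notin\partial_C\varphi(x)$, translations along a suitable direction give $\sigma(\varphi-p)(x)>0$, and $\partial_C\varphi$ has a closed graph.

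The first inclusion can be strict. Let $\varphi=|x_1|-|x_2|$, where $x_1,x_2$ are independent functionals. The left hand side at the origin does not contain $0$. Yet $0\in\partial_\sigma\varphi(0)$, since a descent deformation would carry a short segment of $\{x_1=0\}$ to a path in $\{\varphi<0\}$ crossing $\{x_2=0\}$.

Theorem 3.2 will follow from an approximation theorem with finitely many constraints. A *chart* for $f$ is a quadruple $(U,W,p,N)$. Here $U\subset X$ is a closed ball such that $f$ is Lipschitz on $2U$, $W$ is a closed ball of $S$, $p\in X^*$, and $N$ is the norm whose dual is
$$N^*(q)=\max\{\|q\|/R,\ \|q|_E\|/r\},\tag{3.1}$$
for some $R,r>0$ and some finite dimensional subspace $E\subset X$. We put $C=\{q:N^*(q-p)\le1\}$. The *index* of the chart is
$$\inf\{\sigma_N(\langle\omega,f\rangle-p)(x):x\in2U,\ \omega\in2W\}.$$

THEOREM 3.4. *Let $f:X\to Y$ be locally Lipschitz and let $(U_i,W_i,p_i,N_i)$ be finitely many charts. Suppose that either*

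*(a) all the indices are at least $7$, or*

*(b) all the indices exceed $1$, and $p_i=0$, $E_i=\{0\}$ for all $i$.*

*Then $f$ is a uniform limit on $X$ of $C^1$ mappings $g$ such that $g'(x)^*y^*\notin C_i$ for all $i$, $x\in U_i$ and $y^*\in W_i$.*

This is proved in Section 4. To deduce the other theorems we need the following lemma.

LEMMA 3.5. *If $\varphi$ is locally Lipschitz and $N$ is an equivalent norm, then*
$$\sigma_N(\varphi-p)(x)=\liminf_{u\to x}\ \inf\{N^*(q-p):q\in\partial_\sigma\varphi(u)\}.$$

*Proof.* The inequality $\le$ follows from Theorem 2.1(i). For the converse, put $s(u,q)=|d(\varphi-q)|_N(u)$.

*Claim.* If $s(x,p)<r$ and $\varepsilon>0$, there is $(x',p')$ with $N(x'-x)\le\varepsilon$, $N^*(p'-p)\le r$ and $s(x',p')<\varepsilon$.

Suppose not. We may assume that $p=0$ and that $\varphi$ is Lipschitz on $\{N(\cdot-x)\le\varepsilon\}$. Fix $t\in\,]0,\varepsilon/2[$ and a $C^1$ function $k$ with $N^*(\nabla k)\le r$ and $|k-rN|\le\varepsilon t/16$. Give $X\times X$ the norm $(4r/\varepsilon)N(u)+N(v)$. Wherever $N(v-x)\le\varepsilon$, the function $\varphi(v)+k(v-u)$ has weak slope at least $s(v,-\nabla k(v-u))\ge\varepsilon$.

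Apply Theorem 2.1(ii) with $c=\varepsilon/2$ and $A=\{(u,u):N(u-x)\le\varepsilon/2\}$, and write $\eta((u,u),t)=(u',Du)$. Then $N(Du-u)\le t$ and $rN(u'-u)\le\varepsilon t/4$. Hence
$$\varphi(Du)+rN(Du-u)\le\varphi(u)-\varepsilon t/8\qquad\text{if }N(u-x)\le\varepsilon/2 .$$
Put $\vartheta(u)=N(Du-u)+\varepsilon t/(8r)$. Consider the polygon of $(D,\vartheta)$ for initial points with $N(u-x)\le\varepsilon/4$ and for times up to $\varepsilon/4$. Along it, $\varphi$ decreases at rate $r$ up to an error $O(t)$. Since $t$ is arbitrary, Lemma 2.2 gives $s(x,0)\ge r$. This contradiction proves the claim.

Now apply the claim repeatedly, with $\varepsilon/2,\varepsilon/4,\dots$ in place of $\varepsilon$, each of these numbers serving as $r$ in the next step. The points obtained converge to some $(u,q)$ with $N(u-x)\le\varepsilon$ and $N^*(q-p)\le r+\varepsilon$. By Theorem 2.1(i), $s(u,q)=0$. The same argument applies to $-\varphi$. □

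*Proof of Theorem 3.1.* Suppose the first assertion fails. Then for some $c>0$ and infinitely many $n$ we have $d(p,\partial_\sigma\varphi_n(u))\ge2c$ on $B(x,3c)$. We may take $c$ so small that the convergence is uniform on this ball. By Lemma 3.5, $\sigma(\varphi_n-p)\ge2c$ on $B(x,2c)$. Theorem 2.1(ii) for $\pm(\varphi_n-p)$ and Lemma 2.2 give $\sigma(\varphi-p)(x)\ge c$, a contradiction.

Next let $p_k\in\partial_\sigma\varphi(x_k)$, with $x_k\to x$ and $p_k\to p$ weak-star. For large $k$, the first assertion gives $n_k\ge k$ and a point of the graph of $\partial_\sigma\varphi_{n_k}$ within $1/k$ of $(x_k,p_k)$. This proves the second assertion. □

*Proof of Theorem 3.2.* The inclusions $\supset$ hold for every sequence, by Theorem 3.1.

Fix countable dense subsets of $X$, $S$ and $X^*$, and let $X_l$ be the span of the first $l$ chosen points of $X$. Call a chart *rational* if its centres and $p$ belong to these subsets, its radii and $R,r$ are rational, and $E=X_l$ for some $l\ge0$. Enumerate the rational charts of index at least $7$. Let $f_n$ be given by Theorem 3.4 for the first $n$ of them, with $\|f_n-f\|\le1/n$.

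Let $q_k=f_{n_k}'(u_k)^*y_k^*$, where $n_k\to\infty$, $u_k\to x$ and $y_k^*\to y^*$. By homogeneity we may assume $y_k^*,y^*\in S$. Put $\varphi=\langle y^*,f\rangle$.

Suppose that $q_k\to q$ in norm and $q\notin\partial_\sigma\varphi(x)$. Take $E=\{0\}$ and a small rational $R$ in (3.1). Then
$$\sigma_N(\varphi-q)(x)\ge9,\qquad N^*(q_k-q)\le\tfrac12\ \text{ for large }k.\tag{3.2}$$

Suppose instead that $q_k\to q$ weak-star and $q\notin\partial^*_\sigma\varphi(x)$. Take a rational $R>2\sup\|q_k-q\|$, $E=X_l$ and $r=1/l$. For some $l$, no $q'\in\partial_\sigma\varphi(u)$ with $\|u-x\|\le1/l$ satisfies $N^*(q'-q)\le9$. Otherwise such elements would form a bounded sequence converging weak-star to $q$. By Lemma 3.5, (3.2) holds again.

In both cases choose $p$ in the countable set with $N^*(p-q)<1/2$. By Theorem 2.1(i) there is a rational chart $(U,W,p,N)$ of index at least $7$, with $x$ interior to $U$ and $y^*$ interior to $W$. For large $k$ we have $u_k\in U$, $y^*_k\in W$ and $q_k\in C$, contrary to the choice of $f_{n_k}$. □

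## 4. Proof of Theorem 3.4

We first allow the approximating mapping to depend on auxiliary angles. Its derivative in $x$ then has to be controlled only where the derivatives in the angles vanish. At such points some of the angles record the multiplier and finitely many coordinates of the gradient. One further angle runs through a closed loop of functions, which decreases strictly wherever the gradient is forbidden. At the end the angles are replaced by rapidly varying functions of $x$.

Fix smooth functions $\pi,\psi:\mathbb R\to[0,1]$ with compact supports in $]-1,1[$ and $]-2,2[$ respectively, such that $\sum_{k\in\mathbb Z}\pi(t-k)=1$ and $\psi=1$ on $[-1,1]$. The first lemma is a form of Mazur's argument for basic sequences.

LEMMA 4.1. *Let $F\subset X$ and $G$ be finite dimensional spaces, and let $X_0\subset X$ be a closed subspace of finite codimension. There are a surjective operator $D:X\to G$ vanishing on $F$ and a finite dimensional $Z\subset X_0$ with $D(B)\subset D(3B\cap Z)$.*

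*Proof.* Enlarge $F$ so that $\|q\|\le\frac32\|q|_F\|$ for $q\in X_0^\perp$, and let $D$ be any surjection vanishing on $F$. For $w\in F^\perp$ and $q\in X_0^\perp$ we have $\|w\|\le\|w+q\|+\|q\|\le\frac52\|w+q\|$. Thus $\|w\|\le\frac52\|w|_{X_0}\|$. By separation, the closure of $D(B)$ lies in the interior of $D(3B\cap X_0)$. It therefore lies in the convex hull of finitely many points of that set. □

For $G=\mathbb R$ this gives $e^*\in F^\perp$ and $e\in X_0$ with $\|e^*\|=\langle e^*,e\rangle=1$ and $\|e\|\le3$.

LEMMA 4.2. *Let a finite set $V_O\subset X$ and a number $M_O>0$ be attached to each member $O$ of an open cover of $X$. There is a $C^1$ function $\Theta:X\to\mathbb R$ such that every $x$ lies in some $O$ for which*
$$\|\Theta'(x)\|\ge M_O\big(1+|\Theta'(x)v|\big)\qquad\text{for all }v\in V_O\cup\{0\}.$$

*Proof.* Choose members $O_n$ of the cover and 1-Lipschitz $C^1$ functions $b_n:X\to[0,1]$, $n\ge1$, such that the sets $\{b_n>0\}\subset O_n$ cover $X$. Put $\nu=-\log_2\sum2^{-n}b_n\ge0$. If $\nu(x)<n$, then $x\in O_1\cup\dots\cup O_n$ and $\|\nu'(x)\|\le2^{n+1}$.

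By Lemma 4.1 there is a biorthogonal sequence $(e_n,e_n^*)$ with $\|e_n\|\le3$ and $\|e_n^*\|=1$, where $e^*_n$ vanishes on $V_{O_1},\dots,V_{O_n}$ and on the first $n$ points of a dense sequence. Extract disjoint subsequences $(e_{ik},e^*_{ik})_{k\ge0}$, $i\in\mathbb Z$, such that $e^*_{ik}$ vanishes on $V_{O_n}$ for $n\le i+3$. Put $z_{ik}=K_ie^*_{ik}$, with constants $K_i>0$ to be chosen. For fixed $i$ these functionals are bounded and tend pointwise to $0$.

Let $\varsigma$ be smooth, with $|\varsigma|\le\frac14$, $0\le\varsigma'\le1$ and $\varsigma(s)=s$ near $0$. Let $\chi$ be smooth and nondecreasing, equal to $0$ on $]-\infty,\frac14]$ and to $1$ on $[\frac34,\infty[$. Regarding $t$ and the $z_{ik}$ as independent variables, define
$$A_i=z_{i0}+\sum_{k\ge1}(k+1)\big(z_{ik}-\varsigma(z_{ik})\big),$$
$$y_0=0,\qquad y_k=-y_{-k}=\sum_i\pi(t-i)\varsigma(z_{ik})\quad(k\ge1),$$
$$\Xi(t,z)=\sum_{i,k\in\mathbb Z}A_i\,\pi(A_i-k)\,\chi\big(\psi(t-i)+y_k\big).$$
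Set $\Theta(x)=\Xi(\nu(x),z(x))$. All sums are locally finite in $x$, so $\Theta$ is $C^1$.

The terms of $\Xi$ with a given $i$ add up to $A_i$ if $|t-i|\le1$, and to $0$ if $|t-i|\ge2$. Put
$$c_k=\sum_i|A_i|\,\pi(A_i-k)\,\chi'\big(\psi(t-i)+y_k\big).$$
At most two values of $i$ contribute. So at most four of the $c_k$ are nonzero, and $c_k\le2(|k|+1)\sup\chi'$. Also $|\partial_t\Xi|$ is at most a constant times $\sum c_k$.

Choose $h$ with $\pi(t-h)\ge\frac12$. For $k\neq0$, the number $A_i$ has the sign of $k$ when $\pi(A_i-k)\ne0$. Therefore
$$\frac{\partial\Xi}{\partial z_{h0}}=1,\qquad \frac{\partial\Xi}{\partial z_{hk}}=(k+1)\big(1-\varsigma'(z_{hk})\big)+\pi(t-h)\,\varsigma'(z_{hk})\,(c_k+c_{-k})\quad(k\ge1).$$
The last expression is at least a positive constant times $c_k+c_{-k}$. Hence there is $k\ge0$ with $\partial\Xi/\partial z_{hk}\ge c(1+|\partial_t\Xi|)$, where $c>0$ depends only on $\pi,\psi,\chi$.

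Now let $t=\nu(x)$. Then $x\in O_n$ for some $n\le h+1$, and only indices $i\ge h-2$ occur in $\Xi$ near $x$. For $v\in V_{O_n}$ we get
$$|\Theta'(x)v|\le2^{h+2}\|v\|\,|\partial_t\Xi|,\qquad \Theta'(x)e_{hk}\ge(cK_h-3\cdot2^{h+2})(1+|\partial_t\Xi|).$$
It remains to take $K_h$ large in terms of the data attached to $O_1,\dots,O_{h+1}$. □

Let $\mathbb T^d$ denote a product of $d$ circles. We say that a $C^1$ mapping $G:X\times\mathbb T^d\to Y$ *avoids the charts* if there are no $i$, $x\in U_i$, $y^*\in W_i$ and $\zeta\in\mathbb T^d$ with
$$\partial_\zeta\langle y^*,G\rangle(x,\zeta)=0\quad\text{and}\quad\nabla_x\langle y^*,G\rangle(x,\zeta)\in C_i .$$
For $d=0$ this is the property required in Theorem 3.4.

LEMMA 4.3. *If $G$ avoids finitely many charts, so does $x\mapsto G(x,\zeta(x))$ for some $C^1$ mapping $\zeta:X\to\mathbb T^d$.*

*Proof.* It suffices to eliminate the last angle. Write $q=\nabla_x\langle y^*,G\rangle$, and let $s_i$ be the support function on $X$ of the weak-star compact convex set $C_i$. By separation and compactness of $W_i\times\mathbb T^d$, each point of $X$ has a neighbourhood $O$ with the following property. There are a finite set $V_O$ and numbers $\varepsilon,M>0$ such that, for all $i$, $x\in O\cap U_i$, $y^*\in W_i$ and $\zeta$, we have $\|q\|\le M$, $C_i\subset MB$, and
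$$|\partial_\zeta\langle y^*,G\rangle|>\varepsilon\quad\text{or}\quad\langle q,v\rangle>s_i(v)+\varepsilon\ \text{ for some }v\in V_O.\tag{4.1}$$

Take $\Theta$ from Lemma 4.2 with $M_O=2M/\varepsilon$, and substitute $\zeta_d=\Theta(x)$. The new gradient is $q+a\Theta'(x)$, where $a=\partial_{\zeta_d}\langle y^*,G\rangle$. If it lies in $C_i$, then $|a|\,\|\Theta'(x)\|\le2M$. Hence $|a|\le\varepsilon$, and $|a\Theta'(x)v|\le\varepsilon$ for $v\in V_O$. By (4.1), the derivatives in the other angles cannot all vanish. □

The deformations supplied by the weak slope are not invertible. The next lemma imitates them by diffeomorphisms on a part of the space, without increasing the speed.

A *plan* is a pair $(N,d)$, where $N$ is an equivalent norm and $d:X\times[0,T]\to X$ is continuous, with $d(x,0)=0$ and $N(d(x,t)-d(x,s))\le|t-s|$. An *isotopy* is a family of $C^1$ diffeomorphisms of $X$ satisfying $\partial_t\Phi_t=V(\Phi_t,t)$, where the *velocity* $V$ is bounded and $C^1$.

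LEMMA 4.4. *Let $R,\varepsilon>0$ and finitely many plans be given. There is a $C^1$ function $h:X\to[-1,1]$ such that both $h$ and $-h$ have the following property. For each of the plans $(N,d)$ there are*

- *a $C^1$ function $w:X\to[0,1]$,*
- *an isotopy $(\Psi_s)_{0\le s\le1}$ with $\Psi_0=\mathrm{id}$ and velocity of norm at most $\varepsilon$,*
- *an isotopy $(\Phi_t)_{0\le t\le T}$ with $\Phi_0=\Psi_1$ and velocity $V$ satisfying $N(V)\le1$,*

*such that each $x\in RB$ satisfies one of the following for all $t\in[0,T]$:*

*(A) $h(\Phi_tx)=-1$, $w(x)=1$, and $\|\Phi_tx-x-d(\tilde x,t)\|\le\varepsilon$ for some $\tilde x\in B(x,\varepsilon)$;*

*(B) $h(x)=1$, $h(\Phi_tx)\le0$ and $w(x)=1$;*

*(C) $h(x)=1$, $V(\Phi_tx,t)=0$ and $w(x)=1-h(\Phi_tx)$.*

*Proof.* Let $\delta>0$ be small. In this proof the constants in $O(\delta)$ are absolute.

*Coordinates.* We construct increasing finite dimensional subspaces $F_j$, with $F_j=\{0\}$ for $j\le0$. Given $F_j$, $j\ge0$, choose the following objects.

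1. By Lemma 4.1, $z_j\in F_j^\perp$ and $e_j\in X$ with $\|z_j\|=z_j(e_j)=1$, $\|e_j\|\le3$, and $z_i(e_j)=0$ for $i<j$.
2. By Lemma 4.1, a surjection $D_j:X\to F_{j-3}$ vanishing on $F_j$, and a finite dimensional $Z_j$ with $D_j(B)\subset D_j(3B\cap Z_j)$, annihilated by $z_i$ for $i\le j$ and by $D_i$ for $i<j$. After multiplication by a large constant, $D_j$ has a linear right inverse $J_j:F_{j-3}\to Z_j$ of norm at most $\delta/(R+2)$.
3. For each plan, a smooth $d_{j+2}:F_j\times[0,T]\to X$ with finite dimensional range, such that $d_{j+2}(\cdot,0)=0$, $N(\partial_td_{j+2})\le1$, and $\|d_{j+2}(y,t)-d(y,t)\|\le\delta$ for $\|y\|\le R+1$. To obtain it, replace finitely many curves $d(y,\cdot)$ by smoothed inscribed polygons and use a partition of unity in $y$. We put $d_0=d_1=0$.

Let $F_{j+1}$ be spanned by $F_j$, $e_j$, $Z_j$, the ranges in 3, and the $j$th point of a dense sequence. Then $(e_j,z_j)$ is biorthogonal and $|z_j(x)|\le\operatorname{dist}(x,F_j)\to0$. The space $Z_j$ is annihilated by all $z_i$, and by all $D_i$ with $i\ne j$.

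*The function $h$.* Let $s$ be smooth, odd and nondecreasing, equal to $0$ on $[0,10\delta]$ and to $1$ on $[11\delta,\infty[$. Choose $A\ge R+1+T\sup\{\|v\|:N(v)\le1\}$ for all the plans. The trajectories that we follow from $RB$ will stay in $AB$. Put
$$\Lambda_n=A\sum_{j\ge n}5^js(z_j),\qquad\Lambda=z_0+\Lambda_1 .$$
The sums are locally finite, and
$$|\Lambda-\Lambda_n|<A5^n/4\quad\text{on }AB,\qquad n\ge1.\tag{4.2}$$
Let $h=h_0(\Lambda/\delta)$, where $h_0$ is smooth, odd and nondecreasing, vanishes near $0$, and equals $1$ on $[1,\infty[$. Changing the signs of all $z_j$ and $e_j$ changes $h$ into $-h$. So it suffices to treat $h$.

The isotopy $\Psi$ starts with the translation by $-2\delta e_0$, which lowers $\Lambda$ by $2\delta$. Put $w(x)=1-\max\{0,h(x-2\delta e_0)\}$. All later vector fields are multiplied by a smooth function of $\Lambda$ with values in $[0,1]$, equal to $1$ for $\Lambda\le-\delta$ and to $0$ for $\Lambda\ge0$. Their flows fix $\{\Lambda\ge0\}$ pointwise and preserve $\{\Lambda<0\}$. So (C) holds if the translated point has $\Lambda\ge0$, and (B) holds if it has $-\delta<\Lambda<0$.

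It remains to follow a translated point $x$ with $\Lambda(x)\le-\delta$. Its trajectory under the fields below will stay in $\{\Lambda\le-\delta\}$, so the cut-off can be ignored.

*First motion.* Choose $0<\rho_1<\rho_2<\dots<\delta$. For $k\ge1$ put $E_k=F_k+\operatorname{span}\{e_k,\dots,e_{k+4}\}$ and
$$a_k=\hat a_k\prod_{j=k}^{k+4}\beta_k(z_j).$$
Here all factors are $C^1$ with values in $[0,1]$. The function $\hat a_k$ factors through $X/E_k$. It equals $1$ where $\operatorname{dist}(\cdot,E_k)\le\rho_k$, and $0$ where this distance is at least $\rho_{k+1}$. The function $\beta_k$ equals $1$ on $[-8\delta-\rho_k,\infty[$ and $0$ on $]-\infty,-8\delta-\rho_{k+1}]$.

Then $a_k>0$ implies $a_{k+1}=1$, and the sum $\nu=\sum_{k\ge1}(1-a_k)$ is locally finite. Moreover, at any point $u$,
$$\nu'(u)e_j=0\qquad\text{if }j<\nu(u)+5\text{ and }z_j(u)>-8\delta.\tag{4.3}$$
Indeed, let $l=\max\{1,\lceil\nu(u)\rceil\}$. The $a_i$ with $i<l$ vanish near $u$. For $i\ge l$ we have $e_j\in E_i$, and $\beta_i$ is constant near $z_j(u)$.

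Put $k=\lfloor\nu(x)\rfloor+1$ and $n=k+3$. Since $a_k(x)>0$, we have $z_j(x)>-9\delta$ for $j\ge k$, and $|z_j(x)|<\delta$ for $j>n+1$. Thus all terms of $\Lambda_k(x)$ are nonnegative. As $\Lambda(x)<0$, (4.2) gives $z_j(x)<11\delta$ for $j\ge k$. Together with $\operatorname{dist}(x,E_k)<\delta$, this yields
$$\operatorname{dist}(x,F_{n-3})=O(\delta).\tag{4.4}$$

Let $b:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $]-\infty,-2\delta]$ and to $0$ on $[-\delta,\infty[$. Follow for the time $28\delta$ the field
$$-\sum_j\pi(\nu+4-j)\big(1-b(z_j+2\delta)\big)e_j .$$
By (4.3), $\nu$ stays constant. So our point moves only in the directions $-e_n$ and $-e_{n+1}$. For one $i\in\{n,n+1\}$ the weight $\pi(\nu+4-i)$ is at least $1/2$, and at the end $z_i\le-3\delta$.

*Second motion.* Define the locally finite sum
$$\mu=\sum_{l\ge1}\Big(1-\prod_{j\ge l}\big(1-b(z_j)\big)\Big).$$
At the point just reached, $n\le\mu\le n+1$. Follow for the time $8\delta$ the field
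$$-\sum_{j\ge1}\psi(\mu-j)\,b(z_j+\delta)\,e_j .$$
It changes none of the $b(z_j)$, so $\mu$ stays constant, and at the end $z_i\le-11\delta$.

During these two motions no $z_j$ has increased, while $s(z_i)$ has fallen from a nonnegative value to $-1$. By (4.2) we now have $\Lambda_i<-3A5^i/4$. Consequently, as long as the $z_j$ with $j\ge n$ are not changed, $\mu$ keeps its value and $\Lambda\le-\delta$ in $AB$.

*Third and fourth motions.* Let $|\cdot|_j$ be the quotient norm induced by $D_j$ on $F_{j-3}$. There is a smooth $\xi_j:F_{j-3}\to4B\cap Z_j$ such that $D_j\xi_j(y)=-\vartheta_j(y)y$, where $\vartheta_j\ge0$ and $\vartheta_j(y)|y|_j\ge1$ for $\|y\|\ge\delta$. Indeed, near $y_0\ne0$ take $\frac76\big(v_0-J_j(y-y_0)/|y_0|_j\big)$, where $v_0\in3B\cap Z_j$ and $D_jv_0=-y_0/|y_0|_j$. Take $0$ for $\|y\|<\delta$, and use a partition of unity.

A partition of unity also gives $C^1$ mappings $y_j:X\to F_{j-3}\cap(R+2)B$ which realize the distance to this convex set up to $\delta$. Follow successively the fields
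$$u\mapsto\sum_j\psi(\mu(u)-j)\,\xi_j(D_ju),\qquad u\mapsto\sum_j\psi(\mu(u)-j)\,J_jy_j(u).$$
They change none of the $z_l$. Let $j\in\{n,n+1\}$. By (4.4), initially $|D_ju|_j=O(\delta)$. So the first field achieves $\|D_ju\|\le\delta$ in a fixed time $O(\delta)$. The second field has norm at most $4\delta$ and is followed for the time $1$. It adds to $D_ju$ the mean of $y_j$ along the trajectory. By (4.4), at the final point $u$ we have
$$\|D_ju-x\|=O(\delta),\qquad j=n,\ n+1.\tag{4.5}$$
Concatenating the translation and the four motions, with smooth changes of time, we obtain $\Psi$ with velocity $O(\delta)$.

*Last motion.* Put
$$\tilde x(u)=\sum_j\pi(\mu(u)-j)D_ju,\qquad V(u,t)=\sum_j\pi(\mu(u)-j)\,\partial_td_j(\tilde x(u),t).$$
This is well defined, since $\tilde x(u)\in F_{j-2}$ when $|\mu(u)-j|<1$. Clearly $N(V)\le1$.

For our point only $j=n,n+1$ occur, and these $d_j$ take values in $F_n$. Translations by $F_n$ preserve $z_j$ and $D_j$ for $j\ge n$, hence also $\mu$ and $\tilde x$. The trajectory is therefore $u+\sum_j\pi(\mu-j)d_j(\tilde x,t)$. By (4.5), (A) holds when $\delta$ is small enough. □

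*Proof of Theorem 3.4.* With each chart $(U,W,p,N)$ we include the opposite chart $(U,-W,-p,N)$, which has the same index.

The mapping $f$ is Lipschitz on $\bigcup\frac74U_i$. We replace it by a Lipschitz extension of this restriction. This is harmless, since at the end a $C^1$ cut-off joins the mapping constructed near $\bigcup U_i$ to any $C^1$ approximation of the original $f$. Let $K\ge1$ be given by Theorem 2.1(iii) for the Euclidean norm of $Y$.

*Step 1. Selection functions.* Order the charts so that $R_1\ge R_2\ge\cdots$. Choose a finite dimensional $L\subset X$ containing all the $E_i$, with $\|(p_i-p_k)|_L\|\ge\frac12\|p_i-p_k\|$ for all $i,k$. Put $\lambda_k=6$ in case (a). In case (b), take $\lambda_k$ strictly between $1$ and the index of the $k$th chart. For small $\gamma>0$,
$$k\le i,\quad q\in C_i+2\gamma B,\quad q'\in C_k,\quad\|(q-q')|_L\|\le7\gamma\quad\Longrightarrow\quad N_k^*(q-p_k)\le\lambda_k.\tag{4.6}$$
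In case (b) this follows from $\|q\|\le R_k+2\gamma$. In case (a) we have $\|p_i-p_k\|\le2(R_i+R_k+9\gamma)$. Hence $\|q-p_k\|\le5R_k+20\gamma$, while $\|(q-p_k)|_{E_k}\|\le r_k+7\gamma$.

Choose Lipschitz $C^1$ functions $b_k:X\times S\times L^*\to[0,1]$ such that

- $b_k(x,\omega,\ell)=1$ if $x\in\frac54U_k$, $\omega\in\frac54W_k$ and $d(\ell,C_k|_L)\le4\gamma$;
- $b_k(x,\omega,\ell)=0$ unless $x\in\frac32U_k$, $\omega\in\frac32W_k$ and $d(\ell,C_k|_L)<5\gamma$.

Multiply the functions $b_k\prod_{i<k}(1-b_i)$ by the members of a finite smooth partition of unity on $S$ whose supports have diameter at most $\gamma/K$. Call the nonzero products $\tau_1,\dots,\tau_J$.

Let $O_j$ be the projection of $\{\tau_j>0\}$ on $X$, and pick $\omega_j$ in its projection on $S$. If $\tau_j$ comes from the $k$th chart, put
$$\bar p_j=p_k,\qquad\bar N_j=\lambda_kN_k,\qquad\varphi_j=\langle\omega_j,f\rangle-\bar p_j .$$
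For $\gamma$ small and some $c>0$, the hypothesis on the indices and (4.6) give the following.

(S1) We have $\sigma_{\bar N_j}\varphi_j>1+c$ on $O_j+\gamma B$, and $|\omega-\omega_j|\le\gamma/K$ where $\tau_j>0$.

(S2) Let $x\in\frac54U_i$, $\omega\in\frac54W_i$, $q\in C_i+2\gamma B$ and $\|\ell-q|_L\|\le2\gamma$. Then $\sum_j\tau_j(x,\omega,\ell)=1$, and $\bar N_j^*(q-\bar p_j)\le1$ whenever $\tau_j(x,\omega,\ell)>0$.

*Step 2. A loop of functions.* Let $\rho>0$ be small, and put $T=\rho^3$ and $\varepsilon=\rho^4$. From now on all constants, including those in $O(\cdot)$, are independent of $\rho$. Let $\tilde f$ be $C^1$ and $K$-Lipschitz with $|\tilde f-f|\le\varepsilon$, and put $\tilde\varphi_j=\langle\omega_j,\tilde f\rangle-\bar p_j$. Choose $R$ with $\bigcup2U_i\subset(R-1)B$, and put
$$M=1+2K+2\sup\{\|q\|:q\in\textstyle\bigcup C_i\}.$$

Apply Theorem 2.1(ii) to $\pm\varphi_j$, with the norm $\bar N_j$ and the closure of $O_j+\frac\gamma2B$. Take the polygon of $(\eta(\cdot,\varepsilon),\varepsilon)$ and subtract its initial point. This gives plans $(\bar N_j,d_j^\pm)$ such that
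$$\pm\varphi_j\big(x+d_j^\pm(x,t)\big)\le\pm\varphi_j(x)-(1+c)t+O(\varepsilon),\qquad x\in O_j+\tfrac\gamma4B,\quad 0\le t\le T.\tag{4.7}$$
Let $h$ be given by Lemma 4.4 for these $2J$ plans. Put $a=c_0T$, where $c_0$ is a large constant.

Fix $j$ and write $H=\tilde\varphi_j+ah$. With the objects that Lemma 4.4 attaches to $h$ and $d_j^+$, define
$$P_s=H\circ\Psi_s^{-1}-M\varepsilon s,\qquad Q_t=(H-tw)\circ\Phi_t^{-1}-M\varepsilon .$$
Then $P_0=H$ and $P_1=Q_0$. We have $\partial_tQ_t=-\langle\nabla Q_t,V\rangle-w\circ\Phi_t^{-1}$, and along each trajectory from $RB$ either $w=1$ or $V=0$. Hence on $(R-1)B$
$$\partial_sP_s\le0\ \text{ where }\|\nabla P_s\|\le M,\qquad\partial_tQ_t\le0\ \text{ where }\bar N_j^*(\nabla Q_t)\le1,\tag{4.8}$$
$$|\partial_tQ_t|\le1+\bar N_j^*(\nabla Q_t).\tag{4.9}$$

We claim that, for a constant $c_1$ and all $u\in(R-1)B$,
$$Q_t(u)\ge H(u)+ct\,\frac{1-h(u)}2-c_1\varepsilon\qquad\text{if }t=0\text{ or }u\in O_j.\tag{4.10}$$
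Put $x=\Phi_t^{-1}u$. Then $\|x-u\|=O(T)$ and
$$Q_t(u)-H(u)=\tilde\varphi_j(x)-\tilde\varphi_j(u)+a\big(h(x)-h(u)\big)-tw(x)-M\varepsilon .$$

- In case (A), $h(u)=-1$ and the right hand side is at least $ct-O(\varepsilon)$. This follows from (4.7) if $u\in O_j$, and from $\|x-u\|\le\varepsilon$ if $t=0$.
- In case (B), $1-h(u)\ge1$ and the right hand side is at least $(a-O(T))(1-h(u))$.
- In case (C), $\|x-u\|\le\varepsilon$ and the right hand side is at least $(a-T)(1-h(u))-O(\varepsilon)$.

So (4.10) holds if $c_0$ is large.

The same construction for $-H$, $-h$ and $d_j^-$ gives $P^-_s$ and $Q^-_t$. They satisfy (4.8) and (4.9), and also (4.10) with $-H,-h$ in place of $H,h$.

For the moment regard $\tau=(\tau_1,\dots,\tau_J)\in[0,1]^J$ as a free parameter. Put $t_j=\tau_jT$ and $\kappa_j=ct_j-2c_1\varepsilon$. Adding the two forms of (4.10), we get
$$Q_{t_j}(u)\ge\kappa_j-Q^-_{t_j}(u)\qquad\text{if }\tau_j=0\text{ or }u\in O_j.\tag{4.11}$$
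Join $H$ to $H+\kappa_j$ by a path of functions in five stages:

1. $P_s$, with $s$ going from $0$ to $1$;
2. $Q_t$, with $t$ going from $0$ to $t_j$;
3. the segment from $Q_{t_j}$ to $\kappa_j-Q^-_{t_j}$, which we call the *middle stage*;
4. $\kappa_j-Q^-_t$, with $t$ going from $t_j$ to $0$;
5. $\kappa_j-P^-_s$, with $s$ going from $1$ to $0$.

Subtract $\tilde\varphi_j$ from this path and add $\sum_{i<j}\kappa_i$. For $j=1,\dots,J$ the resulting paths fit together, and lead from $ah$ to $ah+\sum\kappa_j$. Add a last stage, the segment from $ah+\sum\kappa_j$ to $ah+(5J+1)\varepsilon$. For small $\rho$ this segment is decreasing when $\sum\tau_j=1$.

Run through each stage in one unit of a time $\theta$, using a fixed smooth nondecreasing change of time which is constant near the endpoints. Finally subtract $\varepsilon\theta$. We obtain a $C^1$ function $\Gamma(u,\theta,\tau)=O(T)$, which is periodic in $\theta$ with period $5J+1$. Write $\nabla\Gamma$ for its partial gradient in $u$. By (4.9), for $u\in(R-1)B$,
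$$|\partial_\tau\Gamma|=O\big(T(1+\|\nabla\Gamma\|)\big)\qquad\text{outside the middle stages}.\tag{4.12}$$

*Step 3. The mapping $G$.* Let $v_1,\dots,v_l$ be a basis of $L$. For $\alpha\in(\mathbb R/2\pi\mathbb Z)^l$ define $\ell(\alpha)\in L^*$ by $\langle\ell(\alpha),v_s\rangle=\cot\alpha_s$.

Let $\iota:\mathbb T^{m-1}\to\mathbb R^m$ be a smooth embedding with unit normal $\omega(\beta)$. Such an embedding is obtained inductively by taking the boundary of a thin tube. For $m=1$ the torus is a point and $\omega=1$.

The functions $\tau_j$ have bounded support in $\ell$. So $\tau(u,\omega(\beta),\ell(\alpha))$, extended by $0$ where some $\sin\alpha_s$ vanishes, is $C^1$ with bounded derivative in $(u,\alpha,\beta)$. Put
$$u=x+\rho^2\sum_s\cos\alpha_s\,v_s,$$
$$G(x,\theta,\alpha,\beta)=\tilde f(u)+\rho\,\iota(\beta)+\Big[\Gamma\big(u,\theta,\tau(u,\omega(\beta),\ell(\alpha))\big)+\rho^2\sum_s\sin\alpha_s\Big]\omega(\beta).$$
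Then $G=f(x)+O(\rho)$ uniformly. By Lemma 4.3, it only remains to show that $G$ avoids the charts when $\rho$ is small.

*Step 4. $G$ avoids the charts.* Suppose that $x\in U_i$, $y^*\in W_i$, $q:=\nabla_x\langle y^*,G\rangle\in C_i$, and that the derivatives of $\langle y^*,G\rangle$ in all the angles vanish. Put $\omega=\omega(\beta)$, $b=\langle y^*,\omega\rangle$ and $\Delta=|b|\,|\partial_\tau\Gamma|$. Differentiation in $\theta$, $\beta$, $x$ and $\alpha_s$ gives
$$b\,\partial_\theta\Gamma=0,\qquad\rho\,\iota'(\beta)^*y^*=O(\rho^2+\Delta),\tag{4.13}$$
$$q=\tilde f'(u)^*y^*+b\nabla\Gamma+O(\Delta),\tag{4.14}$$
$$\rho^2\big(b\cos\alpha_s-\langle q,v_s\rangle\sin\alpha_s\big)=O(\Delta).\tag{4.15}$$

If $b=0$, then $\Delta=0$ and $y^*$ is a unit tangent vector to the torus. This contradicts (4.13) for small $\rho$. Hence $b\neq0$ and $\partial_\theta\Gamma=0$.

For each $j$ we have $\tau_j=0$ or $u\in O_j$. By (4.11), $\partial_\theta\Gamma\le-\varepsilon$ in a middle stage, so $\theta$ is not in a middle stage. Then (4.12) gives $\Delta=O(T(1+\|b\nabla\Gamma\|))$. Together with (4.14), this yields $b\nabla\Gamma=O(1)$ and $\Delta=O(\rho^3)$.

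By (4.13), $y^*=\pm\omega+O(\rho)$. Passing to the opposite chart and to $(-y^*,-q)$ if necessary, we may assume that the sign is $+$. Then $b=1+O(\rho)$. Since $q$ is bounded, (4.15) shows that $|\sin\alpha_s|$ is bounded away from $0$. From (4.14) and (4.15) we obtain
$$q=\tilde f'(u)^*\omega+\nabla\Gamma+O(\rho),\qquad\ell(\alpha)=q|_L+O(\rho).$$
Also $u\in\frac54U_i$ and $\omega\in\frac54W_i$. By (S2), $\sum\tau_j=1$. So $\partial_\theta\Gamma\le-\varepsilon$ in the last stage, and $\theta$ is not in that stage either.

Thus $\theta$ lies in stage 1, 2, 4 or 5 of the $j$th path, for some $j$. Put $q_j=\tilde f'(u)^*\omega_j+\nabla\Gamma$. According to the stage, $q_j-\bar p_j=\nabla\tilde\varphi_j+\nabla\Gamma$ equals $\nabla P_s$, $\nabla Q_t$, $-\nabla Q^-_t$ or $-\nabla P^-_s$.

We always have $\|q_j-\bar p_j\|\le M$. If $\tau_j=0$, the path is constant in stages 2 and 4. If $\tau_j>0$, then $\|q_j-q\|\le\gamma+O(\rho)$ by (S1), and (S2) applied to $q_j$ gives $\bar N_j^*(q_j-\bar p_j)\le1$. In every case (4.8) yields $\partial_\theta\Gamma\le-\varepsilon$. This contradiction completes the proof. □

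## 5. An Application to the Open Mapping Theorem

For an operator $A:X\to Y$ put $\operatorname{sur}A=\min\{\|A^*y^*\|:\|y^*\|=1\}$. Warga's method proves that $f$ is open by finding smooth approximations $g_n$ with $\operatorname{sur}g_n'$ bounded below. We now determine when such approximations exist, and which constant they can have.

DEFINITION 5.1. *The rate of continuous solvability $\operatorname{cs}f(x)$ is the supremum of the numbers $c>0$ for which there are $r>0$ and a continuous $\xi:B(x,r)\times rB_Y\to X$ with*
$$f(\xi(u,y))=f(u)+y,\qquad c\,\|\xi(u,y)-u\|\le\|y\| .$$
*If there is no such $c$, we put $\operatorname{cs}f(x)=0$.*

THEOREM 5.2. *Let $f:X\to Y$ be locally Lipschitz. For every $x$ and every sequence of $C^1$ mappings $g_n$ converging uniformly to $f$ around $x$,*
$$\liminf_{n\to\infty,\ u\to x}\operatorname{sur}g_n'(u)\ \le\ \operatorname{cs}f(x)\ =\ \min_{\|y^*\|=1}|d\langle y^*,f\rangle|(x).$$
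*There is a sequence, converging to $f$ uniformly on $X$, for which equality holds at every $x$.*

*Proof.* Denote the minimum by $\mu(x)$. It is attained, by Theorem 2.1(i). We prove three inequalities.

First, $\operatorname{cs}f(x)\le\mu(x)$. Let $\|y^*\|=\|e\|=\langle y^*,e\rangle=1$, and let $c,\xi$ be as in Definition 5.1. Then $\eta(u,t)=\xi(u,-cte)$ shows that $|d\langle y^*,f\rangle|(x)\ge c$.

Second, let $0<c<\liminf\operatorname{sur}g_n'(u)$. For large $n$ we have $\operatorname{sur}g_n'>c$ on a fixed ball around $x$. A partition of unity gives a locally Lipschitz field $V_n(u,e)$, defined for $u$ in this ball and $\|e\|=1$, with
$$\|V_n(u,e)\|\le1/c,\qquad\|g_n'(u)V_n(u,e)-e\|\le1/n .$$
Its flow $\eta_n(u,t,e)$ is defined and continuous for $u$ in a smaller ball and $t$ in an interval, both independent of $n$. It satisfies $\|\eta_n-u\|\le t/c$, and $f(\eta_n)-f(u)-te\to0$ uniformly.

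Pass to a subsequence for which this error is at most $4^{-n}$, and apply (2.1) with $e$ as a parameter. Writing $y=te$, we get a continuous $\xi_0$ near $(x,0)$ with
$$\|\xi_0(u,y)-u\|\le\|y\|/c,\qquad\|f(\xi_0(u,y))-f(u)-y\|\le8\|y\|^2 .$$
Fix $\vartheta\in\,]0,1[$ and use the Lyusternik–Graves iteration [9]:
$$u_0=u,\qquad u_{k+1}=\xi_0\big(u_k,\,f(u)+y-f(u_k)\big).$$
For $(u,y)$ near $(x,0)$, the $k$th residual has norm at most $\vartheta^k\|y\|$. So $u_k$ converges uniformly to a continuous solution $\xi(u,y)$ with $c(1-\vartheta)\|\xi(u,y)-u\|\le\|y\|$. Hence $\operatorname{cs}f(x)\ge c$.

Third, enumerate the rational charts with $p=0$, $E=\{0\}$ and index greater than $1$. Let $g_n$ be given by Theorem 3.4(b) for the first $n$ of them, with $\|g_n-f\|\le1/n$. We show that $\liminf\operatorname{sur}g_n'(u)\ge\mu(x)$ for every $x$.

Otherwise there are $c<\mu(x)$, $n_k\to\infty$, $u_k\to x$ and $\omega_k\to\omega$ in $S$ with $\|g'_{n_k}(u_k)^*\omega_k\|<c\|\omega_k\|$. Choose a rational $R$ with
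$$c\|\omega\|<R<\mu(x)\|\omega\|\le\sigma\langle\omega,f\rangle(x).$$
A small rational chart around $(x,\omega)$ with $C=RB$ has index greater than $1$. This contradicts the choice of $g_{n_k}$ for large $k$.

The three inequalities together prove the theorem. □

COROLLARY 5.3. *For a locally Lipschitz $f:X\to Y$ and $x\in X$, the following are equivalent:*

*(i) $\operatorname{cs}f(x)>0$;*

*(ii) $0\notin\partial_\sigma\langle y^*,f\rangle(x)$ for every $y^*\ne0$;*

*(iii) there are $c>0$ and a neighbourhood of $x$ on which $f$ is a uniform limit of $C^1$ mappings $g_n$ with $\operatorname{sur}g_n'\ge c$.* □

EXAMPLE 5.4. Let $X$ be complex $\ell_2$, viewed as a real space, and let $Y=\mathbb C$. Put
$$f(z)=\frac{\sum_jz_j^2}{\|z\|},\qquad f(0)=0 .$$
This mapping is Lipschitz and even. So $0\in\partial_C\langle y^*,f\rangle(0)$ for every $y^*$, and Clarke's calculus gives no information at the origin.

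Up to an isometry of $X$, every scalarization with $|y^*|=1$ is
$$\varphi(a+ib)=\frac{\|a\|^2-\|b\|^2}{(\|a\|^2+\|b\|^2)^{1/2}},$$
where $a,b$ are real sequences. By Kakutani's theorem, there is a continuous mapping $r$ of real $\ell_2$ onto its unit sphere with $r(b)=b/\|b\|$ for $\|b\|\ge1$. For $s>0$, replace $b$ by $(\|b\|+s)\,r(b/s)$, and shorten $a$ radially by $\min\{s,\|a\|\}$. This moves the point by at most $\sqrt{10}\,s$. Differentiating $\varphi$ with respect to the two norms shows that it lowers $\varphi$ by at least $s$. Hence $\operatorname{cs}f\ge1/\sqrt{10}$ everywhere, and $f$ satisfies (iii) at every point.

Now let $f_d(z)=f(z_1,\dots,z_d,0,\dots)$. A descent deformation for $\operatorname{Re}f_d$ at the origin would carry a small ball of $i\mathbb R^d$ into $\{(b_1,\dots,b_d)\ne0\}$, while moving its boundary arbitrarily little. This contradicts Brouwer's theorem. So no $f_d$ satisfies (iii) at the origin. Yet $f_1$ is the mapping $re^{i\theta}\mapsto re^{2i\theta}$ of the first coordinate, which is open at a linear rate. Thus continuity cannot be dropped from Definition 5.1.
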